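# Oracle-efficient versatile learning under $(0,\delta)$-differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A versatile private release is made before any loss function is chosen and then supports any number of analyses. Lu, Chen and Qiu (2025) built one from zero-inflated Laplace noise, which leaves each record unchanged with probability $\delta$. Their M-estimators are asymptotically normal with an inflated variance. We show that a trusted curator can remove the inflation. For each fixed $\delta>0$ we give a $(0,\delta)$-differentially private release, a stronger central guarantee than theirs, whose M-estimator is within $o_P(n^{-1/2})$ of the non-private one. This holds for i.i.d. data from any fixed distribution on $\mathbb R^d$ and any fixed loss that meets the standard conditions for M-estimation. If $\delta_n\to0$ and $n\delta_n\to\infty$, the error is $o_P((n\delta_n)^{-1/2})$, and no $(\varepsilon_n,\delta_n)$-private release attains a prescribed faster rate for all these losses. Hence a symmetric trade-off function $f$ permits root-$n$ estimation for all of them if and only if $f(0)<1$. Without a curator, we keep their trade-off function, obtain an asymptotic variance no larger than theirs, and inflate the non-private variance by at most $1/\delta$. For regular estimators this worst-case factor is optimal.

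**Keywords.** Differential privacy, M-estimation, asymptotic efficiency, post-stratification, lower bounds.

## 1. Introduction

An agency that publishes confidential data rarely knows how they will be analysed. Differential privacy (Dwork et al., 2006) bounds what a publication reveals about one person, and the bound survives all later processing. It is therefore natural to seek one release that serves every analyst. Lu, Chen and Qiu (2025), henceforth LCQ, call a mechanism *versatile* when it is not tied to a task, can be reused without limit, and can absorb new records.

Earlier methods fall into two groups. In the first, the task is known in advance. A given estimator can often be privatized with no first-order loss (Smith, 2011; Avella-Medina, Bradshaw and Loh, 2023), and a given list of queries can be answered at a square-root rate (Fitzsimons, 2026).

In the second group, the release is generic but the guarantee is restricted. Perturbed histograms give rates that deteriorate with the dimension (Lei, 2011). Randrianarisoa, Steinberger and Szabó (2025) treat functionals of a smooth univariate density, and Dufraiche et al. (2026) treat infinitely differentiable losses.

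The closest result is that of LCQ, which covers general non-smooth losses. They add zero-inflated Laplace (ZIL) noise of scale $\lambda$, equal to zero with probability $\delta$, and minimize a doubly random corrected loss (DRCL). Their main estimation theorem (Theorem 5.3) gives
$$\sqrt n(\hat\theta_n^{\rm DR}-\theta_0)\xrightarrow{d}N\big(0,V^{-1}A(\delta,\lambda)V^{-1}\big).\tag{1.1}$$
The oracle estimator, computed from the confidential data, has a smaller matrix $A_0$ in place of $A(\delta,\lambda)$. The gap can be large. Section 6 gives an example with a variance ratio of about 502 at parameters used in their simulations.

This paper improves (1.1) in three ways.

1. **Oracle variance.** With a trusted curator and the same fixed $\delta$, we replace $A(\delta,\lambda)$ by $A_0$ for every fixed loss satisfying the usual M-estimation conditions (Theorem 5.2). The release is $(0,\delta)$-private, which implies the central guarantee of ZIL for every $\lambda$. Neither compact support nor continuity of the loss in the data is needed. Online data are handled in growing batches.

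2. **The exact role of $\delta$.** When $\delta_n\to0$ and $n\delta_n\to\infty$, our error is $o_P((n\delta_n)^{-1/2})$. No mechanism attains a prescribed faster rate for all losses, however large its finite $\varepsilon_n$ is (Theorem 5.3). In particular, root-$n$ estimation in the generality of (1.1) is impossible under pure or Gaussian differential privacy.

3. **The local model.** ZIL needs no curator, so we also treat that setting. At the same trade-off function, we give an estimator whose asymptotic variance is at most that of DRCL and at most $1/\delta$ times that of the oracle (Theorem 6.1). For regular estimators, no sequentially interactive local mechanism with that trade-off function has a smaller worst-case factor (Theorem 6.2).

A fixed $\delta$ is a weak guarantee. Like ZIL, our mechanisms publish a fraction of order $\delta$ of the records exactly. The second result shows that a non-vanishing $\delta$ is the price of root-$n$ estimation for all losses.

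Section 2 recalls the privacy definitions. Sections 3 and 4 present the mechanism and the estimator, and Section 5 states their properties and the lower bound. Section 6 treats the local model, and Section 7 discusses limitations. The proofs are in the Supplementary Material that follows.

## 2. Background on Differential Privacy

A mechanism $M$ is $(\varepsilon,\delta)$-DP if
$$\Pr\{M(\mathbf X)\in E\}\le e^\varepsilon\Pr\{M(\mathbf X')\in E\}+\delta$$
for all events $E$ and all datasets $\mathbf X,\mathbf X'$ that differ in one record. Thus $(0,\delta)$-DP bounds the total variation distance (TV) between the two output laws by $\delta$.

A trade-off function is a continuous, convex, non-increasing $f:[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$. It is symmetric if it equals its generalized inverse. A mechanism is $f$-DP if every level-$\alpha$ test between two such datasets has type II error at least $f(\alpha)$ (Dong, Roth and Su, 2022). Following LCQ, we write ADP for the weaker versions in which the datasets differ in a single coordinate of a single record.

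**Proposition 2.1.** *Let $f$ be a symmetric trade-off function and put $\delta=1-f(0)$.*

*(i) Every $(0,\delta)$-DP mechanism is $f$-DP.*

*(ii) For each $\eta>0$ there is a finite $\varepsilon=\varepsilon(f,\eta)$ such that $f$-DP implies $(\varepsilon,\delta+\eta)$-DP. The same holds for ADP.*

We now recall the construction of LCQ. Let $\mathcal{SL}_d(\Sigma)$ be the law with characteristic function $(1+t^\top\Sigma t/2)^{-1}$. Take independent $\xi_i\sim{\rm Bernoulli}(\delta)$, $W_i\sim\mathcal{SL}_d(\lambda^2I_d)$ and $W_i'\sim\mathcal{SL}_d(\delta\lambda^2I_d)$, and put
$$\tilde X_i^{(1)}=X_i+(1-\xi_i)W_i,\qquad \tilde X_i^{(2)}=\tilde X_i^{(1)}+W_i'.$$
Multiplying characteristic functions shows that $\tilde X_i^{(2)}-X_i\sim\mathcal{SL}_d(\lambda^2I_d)$. The DRCL is
$$\delta^{-1}\ell(\tilde X^{(1)}_i,\theta)+(1-\delta^{-1})\ell(\tilde X^{(2)}_i,\theta),$$
and $A(\delta,\lambda)$ is the second moment matrix of its gradient at $\theta_0$. On a compact domain, their Theorem 3.1 gives $T_{d,c,\delta}$-DP, where $c$ is the diameter divided by $\lambda$. We use only that $T_{d,c,\delta}$ is a symmetric trade-off function with $T_{d,c,\delta}(0)=1-\delta$.

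## 3. Stratified Reweighting Mechanism and its Privacy Guarantee

### 3.1. An ordering of the sample space

For $x\in\mathbb R^d$, let $\beta_{jl}(x)$ be the $l$th binary digit of $1/(1+e^{-x_j})$. Define the key
$$\kappa(x)=\sum_{l\ge1}\sum_{j=1}^d\beta_{jl}(x)\,3^{-(l-1)d-j}.$$
Sorting by $\kappa$ gives the familiar Z-order. Every digit is a measurable function of $\kappa(x)$, so $\kappa$ generates the Borel $\sigma$-field of $\mathbb R^d$. No other property of the key is used.

### 3.2. The mechanism and its guarantee

**Algorithm 1 (stratified reweighting, SR).** The input is $X_1,\dots,X_n$ and $\delta\in(0,1)$ with $n\delta\ge8$. Put
$$m=\lfloor\sqrt{n\delta/2}\rfloor,\qquad k=m-1,\qquad s=m^2-1.$$

1. Sort the records by $\kappa$, breaking ties with independent uniform labels.
2. Draw a uniformly random set $S$ of $s$ indices. In sorted order, call every $m$th member of $S$ a *cut point*. The $m-1$ cut points divide all the other records into consecutive strata $B_1,\dots,B_m$. Put $N_j=|B_j|$ and $S_j=S\cap B_j$, so that $|S_j|=k$.
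3. Draw independent $\zeta_1,\dots,\zeta_m$, uniform on $[-2/\delta,2/\delta]$. Give each cut point the weight $w_i=1$, and give each $i\in S_j$ the weight $w_i=(N_j+\zeta_j)/k$.

The output is the sorted list of pairs $(X_i,w_i)$, $i\in S$.

For online data, the algorithm is run independently on consecutive batches of predetermined sizes $n_1,n_2,\dots$. Earlier outputs are never revised.

**Theorem 3.1.** *The SR mechanism is $(0,\delta)$-DP on $(\mathbb R^d)^n$, and so is the entire output stream of its online version. Both are therefore $T_{d,c,\delta}$-DP for every $c>0$.*

## 4. Versatile M-Estimation by Reweighting

### 4.1. The reweighted loss

Let $P$ be the law of a record and $\mathbb P_n$ the empirical distribution of all $n$ records. Write $\ell_\theta=\ell(\cdot,\theta)$, and let $\theta_0$ minimize $P\ell_\theta$ over $\Theta\subset\mathbb R^p$. The release defines the measure
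$$\hat P_ng=\frac1n\sum_{i\in S}w_i\,g(X_i).$$
In the online version, $n$ and $S$ refer to all completed batches together. The estimator and its oracle counterpart are measurable minimizers
$$\hat\theta_n^{\rm SR}\in\operatorname*{argmin}_{\theta\in\Theta}\hat P_n\ell_\theta,\qquad \hat\theta_n^{\rm ORA}\in\operatorname*{argmin}_{\theta\in\Theta}\mathbb P_n\ell_\theta .$$
The analyst thus runs an ordinary weighted fit. The weights of a batch are nonnegative once $k\ge2/\delta$, and its contribution to a convex loss is then convex. The DRCL, in contrast, always contains a negative weight.

A plain subsample would multiply the variance by $n/s$. The stratum counts remove the part of the excess that arises between strata. The part within strata vanishes as the strata shrink, because every square-integrable function is close to a step function of $\kappa$. The counts are cheap to protect, since changing an unsampled record alters at most two of them.

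### 4.2. Connection to the sampling literature

The ingredients of Algorithm 1 are known.

- Cutting at sample order statistics goes back to Tukey (1947).
- Stratification along a space-filling curve is used by He and Owen (2016), Zheng et al. (2017), and Gerber, Chopin and Whiteley (2019).
- Breslow and Wellner (2007) develop empirical process theory for two-phase samples with fixed strata. Wang, Wang and Hu (2026) study stratified subsampling for a given M-estimator.
- The $(0,\delta)$-privacy of a small subsample is standard; see Barber and Duchi (2014).
- Private reweighting of public points appears in Ji and Elkan (2013), Balog, Tolstikhin and Schölkopf (2018), and Bassily et al. (2020).

Our contribution is to show that one such release is asymptotically equivalent to the full sample for each regular loss and each distribution, and to determine the privacy levels at which this is possible.

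## 5. Properties of the Reweighted M-Estimator

**Condition 1.** The records are i.i.d. from a fixed Borel distribution $P$ on $\mathbb R^d$, and one of the following holds.

(a) There is one batch, and $\delta=\delta_n$ satisfies $n\delta_n\to\infty$.

(b) The parameter $\delta$ is fixed, the batch sizes form a fixed sequence with $n_t\ge\max(t,8/\delta)$, and $n=n_1+\dots+n_T$ with $T\to\infty$.

**Condition 2.** The set $\Theta$ is compact. The loss is measurable in $x$ and continuous in $\theta$, and $P\sup_\theta|\ell_\theta|<\infty$. The minimizer $\theta_0$ is unique and interior.

**Condition 3.** (i) For $P$-almost every $x$, the loss is differentiable in $\theta$ at $\theta_0$, with gradient $\psi(x)$. For $\theta,\theta'$ near $\theta_0$ we have $|\ell_\theta-\ell_{\theta'}|\le\dot\ell\,|\theta-\theta'|$, where $P\dot\ell^2<\infty$.

(ii) For a positive definite matrix $V$,
$$P\ell_\theta-P\ell_{\theta_0}=\tfrac12(\theta-\theta_0)^\top V(\theta-\theta_0)+o(|\theta-\theta_0|^2).$$

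Conditions 2 and 3 are the textbook conditions for the oracle estimator (van der Vaart, 1998, Chapter 5), and they involve $P$ alone. LCQ also impose conditions on the laws of the noisy data and restrict the discontinuities of the loss in $x$. The one difference in the other direction is that we assume an integrable envelope where they assume a uniform law of large numbers. Put $A_0=P\psi\psi^\top$.

The first result concerns the released measure itself. Write $\|Q\|_{\mathcal F}=\sup_{g\in\mathcal F}|Qg|$. Call $\mathcal F$ separable if each member is a pointwise limit of a sequence from one countable subclass.

**Theorem 5.1.** *Under Condition 1, every separable $P$-Donsker class $\mathcal F$ with $\|P\|_{\mathcal F}<\infty$ satisfies*
$$\sqrt{n\delta}\,\|\hat P_n-\mathbb P_n\|_{\mathcal F}\xrightarrow{p}0 .$$

The mechanism does not know $\mathcal F$ or $P$. The main result is the corresponding statement for M-estimators.

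**Theorem 5.2.** *Under Conditions 1–3,*
$$\hat\theta_n^{\rm SR}-\hat\theta_n^{\rm ORA}=o_P\big((n\delta)^{-1/2}\big).$$
*In particular, for fixed $\delta$,*
$$\sqrt n(\hat\theta_n^{\rm SR}-\theta_0)\xrightarrow{d}N(0,V^{-1}A_0V^{-1}).$$
*If instead $\delta_n\to0$, then $\hat\theta_n^{\rm SR}-\theta_0=o_P((n\delta_n)^{-1/2})$.*

Inference needs no further smoothness. Let $\partial_a$ be the forward difference quotient in the $a$th coordinate of $\theta$, with step $n^{-1/4}$. At $\theta=\hat\theta_n^{\rm SR}$, define
$$\hat\psi_a=\partial_a\ell_\theta,\qquad \hat V_{ab}=\hat P_n\partial_a\partial_b\ell_\theta,\qquad \hat A=\hat P_n\hat\psi\hat\psi^\top.\tag{5.1}$$

**Proposition 5.1.** *Under Conditions 1–3 with fixed $\delta$, we have $\hat V\xrightarrow{p}V$ and $\hat A\xrightarrow{p}A_0$.*

The dependence on $\delta$ in Theorem 5.2 is the best possible. To show this it suffices to use losses $(\theta-u(x))^2$ with $u$ continuous, $|u|\le1$ and $\Theta=[-2,2]$. These satisfy Conditions 2 and 3 for every $P$, and $\theta_0=Pu$.

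**Theorem 5.3.** *Let $M_n$ be any $(\varepsilon_n,\delta_n)$-ADP mechanisms on $([0,1]^d)^n$, with $\varepsilon_n<\infty$ and $n\delta_n\to\infty$. Let $\rho_n>0$ satisfy $\liminf\rho_n\sqrt{n\delta_n}=0$. Then there is a continuous $u:[0,1]^d\to[-1,1]$ with the following property. For every sequence of estimators $T_n$ computed from the output of $M_n$, there is a distribution $P$, with a continuous density between $3/4$ and $5/4$, under which $T_n-Pu$ is not $O_P(\rho_n)$.*

Neither $u$ nor $P$ varies with $n$, and the estimator may be tailored to $u$. This distinguishes the theorem from reconstruction bounds for growing lists of queries (Dinur and Nissim, 2003; De, 2012). The proof separates the cells that the release singles out from the remaining cells, in the spirit of presampling (Unruh, 2007; Coretti et al., 2018). It then superposes perturbations at different scales, a device familiar from Ritov and Bickel (1990).

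**Corollary 5.1.** *For a symmetric trade-off function $f$ and i.i.d. records in $[0,1]^d$, the following are equivalent.*

*(a) $f(0)<1$.*

*(b) One sequence of $f$-DP mechanisms yields, for every loss, an estimator that is within $o_P(n^{-1/2})$ of the oracle under every $P$ for which Conditions 2 and 3 hold.*

*(c) One sequence of $f$-ADP mechanisms yields, for every continuous $u$, an estimator of $Pu$ that is root-$n$ consistent under every $P$.*

## 6. Locally Private Estimator

### 6.1. Flagged ZIL mechanism

Fix $\delta\in(0,1)$ and $\lambda>0$, and let each person publish $O_i=(\xi_i,\tilde X_i^{(1)})$. The flag $\xi_i$ says whether the record is exact. We minimize the loss over the exact records, obtaining $\hat\theta_n^{\rm EX}$, and use the noisy records as control variates. This is the augmentation principle of Robins, Rotnitzky and Zhao (1994). See also Kormos and van der Vaart (2026) for efficient inference from a given local mechanism.

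Let $\nu$ be the law of $X+W$ and put $\mathcal Lg(x)=Eg(x+W)$. For $g\in L^2(\nu)$ define
$$c_g(O)=\frac{1-\xi}{1-\delta}\,g(\tilde X^{(1)})-\frac\xi\delta\,\mathcal Lg(\tilde X^{(1)}).$$
Then $E(c_g\mid X)=0$. Let $\Pi$ be the $L^2$ projection onto the closure of $\{c_g:g\in L^2(\nu)\}$, and set
$$b=\xi\psi(X)/\delta,\qquad A^*=E(b-\Pi b)(b-\Pi b)^\top .$$

To estimate $\Pi b$, list the functions $\cos(t^\top x)$ and $\sin(t^\top x)$, $t\in\mathbb Q^d$, as $g_1,g_2,\dots$. On these functions $\mathcal L$ acts as multiplication by $(1+\lambda^2|t|^2/2)^{-1}$. Put $n_0=\lfloor\sqrt n\rfloor$, $J=\lceil\log n\rceil$ and $c=(c_{g_1},\dots,c_{g_J})^\top$.

The first $n_0$ observations form a pilot sample. From its exact records compute $\hat\psi$ and $\hat V$ as in (5.1), using their own sample size, empirical distribution and M-estimator. With $\hat b_i=\xi_i\hat\psi(\tilde X_i^{(1)})/\delta$, define
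$$\hat C=\frac1{n_0}\sum_{i\le n_0}c(O_i)c(O_i)^\top,\qquad \hat B=(\hat C+I/J)^{-1}\frac1{n_0}\sum_{i\le n_0}c(O_i)\hat b_i^\top,$$
$$\hat\theta_n^{\rm LOC}=\hat\theta_n^{\rm EX}+\hat V^{-1}\hat B^\top\frac1n\sum_{i>n_0}c(O_i).$$
These expressions are well defined with probability tending to one, and may be set arbitrarily otherwise.

**Theorem 6.1.** *(i) For every pair of input records, the flagged mechanism has the same trade-off function as the ZIL mechanism.*

*(ii) For i.i.d. records, under Conditions 2 and 3,*
$$\sqrt n(\hat\theta_n^{\rm LOC}-\theta_0)\xrightarrow{d}N(0,V^{-1}A^*V^{-1}),\qquad A^*\preceq A_0/\delta .$$

*(iii) If $\psi$ is also defined and square integrable under $\nu$, as LCQ assume, then*
$$A(\delta,\lambda)-A^*\succeq(\delta^{-1}-1)^2\,E\,{\rm Cov}\{\psi(\tilde X^{(2)})\mid\tilde X^{(1)}\}.$$
*The gain is strict in every direction $a$ for which $a^\top\psi$ is not constant Lebesgue-almost everywhere.*

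### 6.2. Optimality of the factor $1/\delta$

A sequentially interactive local mechanism draws $Z_i$ from a kernel that depends on $X_i$ and $Z_1,\dots,Z_{i-1}$. The kernels may depend on $n$ and $i$. The mechanism is locally $f$-ADP if each kernel is $f$-ADP in $X_i$ for every past.

Let $u$ be a bounded function on $[0,1]^d$ with $\int u=0$ and $\int u^2=1$. The oracle variance for $Pu$ at the uniform distribution is then one. Call $T_n$ *regular with variance $v$* if $\sqrt n(T_n-Pu)$ converges in law to $N(0,v)$ both under the uniform density and under the densities $1+u/\sqrt n$.

**Theorem 6.2.** *Let $f$ be a symmetric trade-off function with $f(0)=1-\delta$, and let $\eta>0$. For every sequence of sequentially interactive, locally $f$-ADP mechanisms on $[0,1]^d$, there is a function $u$ of the form $\sqrt2\cos(2\pi lx_1)$ or $\sqrt2\sin(2\pi lx_1)$, with integer $l\ge1$, for which every regular estimator has $v\ge1/(\delta+\eta)$.*

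For an exact comparison, take uniform data and the loss $(\theta-\sqrt2\cos2\pi lx_1)^2$. With $\mu=2\pi^2l^2\lambda^2$, the asymptotic variance of DRCL is
$$1+\frac{1-\delta}{\delta}\cdot\frac{2\mu}{1+\delta\mu}.\tag{6.1}$$
This tends to $1+2(1-\delta)/\delta^2$ as $l\to\infty$. For $l=1$, at two parameter settings used by LCQ, the asymptotic variances are as follows.

| $(\delta,\lambda)$ | DRCL | LOC | SR | Oracle |
|---|---|---|---|---|
| $(0.1,\ 0.94)$ | 115.4 | at most 10 | 1 | 1 |
| $(0.05,\ 1.4)$ | 502.0 | at most 20 | 1 | 1 |

## 7. Discussion

For regular M-estimation, the single number $\delta=1-f(0)$ determines the worst-case first-order cost of versatility. If $\delta=0$, some loss has no root-$n$ consistent estimator. If $\delta>0$, there is no cost with a curator, and the optimal variance factor in the local model is $1/\delta$.

Our limits hold for each fixed loss and distribution. They may be approached slowly when $d$ is large, and we report no simulations. Some non-uniformity is unavoidable. By Lemma S.4, for each mechanism and each large $n$ there is a bounded loss whose minimax error is at least of order $(n\delta)^{-1/2}$.

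Our releases also make it plain which records are exact. A trade-off function does not register this, because its adversary can already recognize an exact record. It can matter against an adversary with less knowledge.

## Supplementary Material

### S.1. Proofs of Proposition 2.1 and Theorem 3.1

*Proof of Proposition 2.1.* By symmetry $f(1-\delta)=0$. Convexity then gives $f(\alpha)\le\max(0,1-\delta-\alpha)$, and the right side is the trade-off guaranteed by $(0,\delta)$-DP. This proves (i).

For (ii), continuity gives $\alpha_0\in(0,1]$ with $1-f(\alpha)\le\delta+\eta$ on $[0,\alpha_0]$. Hence $1-f(\alpha)\le\alpha/\alpha_0+\delta+\eta$ for all $\alpha$. An event with probability $\alpha$ under one input has probability at most $1-f(\alpha)$ under a neighbouring input. Take $e^\varepsilon=1/\alpha_0$. ∎

*Proof of Theorem 3.1.* Let two datasets differ in record $i$. Use the same set $S$ and the same tie-breaking labels for both. The event $i\in S$ has probability $s/n\le\delta/2$.

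If $i\notin S$, the sorted sampled records and the cut points agree. The vectors $(N_j)$ differ in at most two coordinates, by one in each. A unit shift changes the law of $\zeta_j$ by $\delta/4$ in TV. The conditional output laws are thus within $\delta/2$, and the unconditional laws are within $\delta$.

Online, the batches are randomized independently and only one of them changes. The last assertion is Proposition 2.1(i). ∎

### S.2. Bounds for the released measure

Assume Condition 1. A subscript $t$ marks the quantities of batch $t$. From now on $s=|S|$ is the total number of released records, so $s\le n\delta/2$ and $s\to\infty$. Put
$$r_n=\sqrt{n\delta},\qquad \Delta_n=r_n(\hat P_n-\mathbb P_n),\qquad \mathbb G_n=\sqrt n(\mathbb P_n-P),\qquad \gamma_n=\frac1n\sum_t\frac{n_t}{m_t}.$$
In both cases of Condition 1, $\gamma_n\to0$. With independent uniform signs $\sigma_i$, define
$$R_s(\mathcal G)=s^{-1/2}\,E\sup_{g\in\mathcal G}\Big|\sum_{i\le s}\sigma_ig(X_i)\Big| .$$

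We use three standard facts for countable classes. Below, VW denotes van der Vaart and Wellner (1996).

- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.4). For fixed points $x_i$ and numbers $|c_i|\le c$,
$$E\sup_g\Big|\sum_i\sigma_ic_ig(x_i)\Big|\le c\,E\sup_g\Big|\sum_i\sigma_ig(x_i)\Big|.$$
- **Symmetrization** (VW, Lemmas 2.3.1 and 2.3.6). We have $E\|\mathbb G_n\|_{\mathcal G}\le2R_n(\mathcal G)$ and $R_n(\mathcal G)\le2E\|\mathbb G_n\|_{\mathcal G}+\|P\|_{\mathcal G}$.
- **Equicontinuity in mean** (VW, Lemma 2.3.11). A Donsker class with $\|P\|_{\mathcal F}<\infty$ is totally bounded in $L^2(P)$. If $\mathcal F_\eta$ is the set of differences of its members with $L^2(P)$ norm below $\eta$, then $\lim_{\eta\to0}\limsup_nE\|\mathbb G_n\|_{\mathcal F_\eta}=0$.

Let $j$ run over the strata of all batches, and put $k_j=|S_j|$. For $K\ge12$, let $G_K$ be the event that $N_j/k_j\le K/\delta$ for all $j$.

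**Lemma S.1.** $\lim_{K\to\infty}\limsup_n\Pr(G_K^c)=0$.

*Proof.* Consider one batch and drop the subscript $t$. Since $m\ge2$, we have $s=m^2-1\ge(m+1)^2/3>n\delta/6$.

The ranks of the sampled records form a uniform $s$-subset of $\{1,\dots,n\}$. Exactly $\prod_j\binom{N_j}{k}$ subsets give a specified vector $(N_j)$, so the $N_j$ are exchangeable.

Let $L=\lfloor12k/\delta\rfloor+1$. If $N_1\ge L$, then $L\le n$ and at most $k$ of the first $L$ ranks are sampled. This count is hypergeometric with mean $Ls/n>2k$. The binomial Chernoff bound applies to it (Hoeffding, 1963, Theorem 4) and gives probability at most $e^{-k/4}$. So the batch violates $G_K$ with probability at most $me^{-(m-1)/4}$. This settles case (a).

In case (b), a batch with $n_t\le K$ cannot violate $G_K$. Hence
$$\Pr(G_K^c)\le\sum_{t:\,n_t>K}m_te^{-(m_t-1)/4}.$$
The full series converges because $m_t\ge\sqrt{t\delta/2}-1$. The bound therefore tends to zero as $K\to\infty$. ∎

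Let $\mathcal A$ be the $\sigma$-field generated by the data, the tie-breaking labels and the cut points. Then $G_K\in\mathcal A$. Given $\mathcal A$, the sets $S_j$ are independent uniform $k_j$-subsets of the $B_j$. The cut points cancel in $\hat P_n-\mathbb P_n$, so $n(\hat P_n-\mathbb P_n)=D'+D''$, where
$$D'g=\sum_j\Big\{\frac{N_j}{k_j}\sum_{i\in S_j}g(X_i)-\sum_{i\in B_j}g(X_i)\Big\},\qquad D''g=\sum_j\frac{\zeta_j}{k_j}\sum_{i\in S_j}g(X_i).$$

**Lemma S.2.** *Let $g\in L^2(P)$, and let $\phi=\phi_0\circ\kappa$, where $\phi_0$ is a step function with total variation $v$. Then*
$$E\{(\Delta_ng)^2\,1_{G_K}\}\le2K\,P(g-\phi)^2+\gamma_n(K^2v^2+Pg^2).$$
*Consequently, $\Delta_ng_n\xrightarrow{p}0$ whenever the nonrandom functions $g_n$ converge in $L^2(P)$.*

*Proof.* Given $\mathcal A$, the summands of $D'g$ are independent and centred. Let $\bar g_j$ be the mean of $g$ over $B_j$. The variance formula for sampling without replacement gives
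$$E\{(D'g)^2\mid\mathcal A\}\le\sum_j\frac{N_j}{k_j}\sum_{i\in B_j}\{g(X_i)-\bar g_j\}^2 .$$
Let $o_j$ be the oscillation of $\phi$ on $B_j$. Replacing $\bar g_j$ by a value of $\phi$ on $B_j$ bounds the inner sum by
$$2\sum_{i\in B_j}(g-\phi)^2(X_i)+2N_jo_j^2 .$$
The strata of batch $t$ are consecutive in $\kappa$, so their $o_j^2$ sum to at most $v^2$. On $G_K$ they satisfy $2N_j\le2Km_t/\delta\le Kn_t/m_t$. Therefore
$$E\{(D'g)^21_{G_K}\}\le\frac{Kn}\delta\big\{2P(g-\phi)^2+Kv^2\gamma_n\big\}.$$

The $\zeta_j$ are centred, have variance $4/(3\delta^2)$, and are independent of everything else. So the cross term between $D'g$ and $D''g$ vanishes. The sampled records are i.i.d. from $P$, and $s_t/k_t=m_t+1$. By the Cauchy–Schwarz inequality,
$$E(D''g)^2\le\frac4{3\delta^2}E\sum_j\frac1{k_j}\sum_{i\in S_j}g(X_i)^2=\frac{4Pg^2}{3\delta^2}\sum_t(m_t+1)\le\frac n\delta\,\gamma_nPg^2 .$$
The last step uses $\tfrac43(m_t+1)\le2m_t\le\delta n_t/m_t$. Adding the two bounds and multiplying by $\delta/n$ proves the inequality.

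Step functions of $\kappa$ are dense in $L^2(P)$, because $\kappa$ generates the Borel $\sigma$-field. If $g_n\to g$, let $n\to\infty$ and then $\phi\to g$. This gives $E\{(\Delta_ng_n)^21_{G_K}\}\to0$ for each $K$, and Lemma S.1 finishes the proof. ∎

**Lemma S.3.** *For every countable class $\mathcal G$ of measurable functions,*
$$E(\|\Delta_n\|_{\mathcal G}1_{G_K})\le2K\,R_s(\mathcal G).$$

*Proof.* Condition on $\mathcal A$ and suppose that $G_K$ holds. Let $S_j'$ be independent copies of the $S_j$. Match $S_j\setminus S_j'$ with $S_j'\setminus S_j$ by a uniformly random bijection. Denote the resulting pairs by $(a_e,b_e)$, and put $c_e=N_j/k_j$ for a pair in stratum $j$. By Jensen's inequality,
$$E(\|D'\|_{\mathcal G}\mid\mathcal A)\le E\Big(\sup_g\Big|\sum_ec_e\{g(X_{a_e})-g(X_{b_e})\}\Big|\;\Big|\;\mathcal A\Big).$$
Exchanging the two members of a pair turns a configuration of sets and matchings into another with the same probability. Given the unordered pairs, their orientations are therefore independent and uniform. We may thus insert independent signs $\sigma_e$ without changing the expectation.

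The triangle inequality and the symmetry between $S_j$ and $S_j'$ bound the result by
$$2E\Big(\sup_g\Big|\sum_e\sigma_ec_eg(X_{a_e})\Big|\;\Big|\;\mathcal A\Big).$$
The $a_e$ are distinct members of $S$, and $c_e\le K/\delta$. Apply contraction, with coefficient zero for the other members of $S$, and take expectations. This gives
$$E(\|D'\|_{\mathcal G}1_{G_K})\le(2K/\delta)\sqrt s\,R_s(\mathcal G).$$

Next let $a_j$ be uniform on $S_j$. Then $D''g$ is the average of $\sum_j\zeta_jg(X_{a_j})$ over the choice of the $a_j$. The $\zeta_j$ are symmetric and bounded by $2/\delta$. Jensen's inequality and contraction give $E\|D''\|_{\mathcal G}\le(2/\delta)\sqrt s\,R_s(\mathcal G)$.

Finally, $\Delta_n=\sqrt{\delta/n}\,(D'+D'')$ and $s\le n\delta/2$. The resulting constant is $(2K+2)/\sqrt2\le2K$. ∎

### S.3. Proofs of Theorems 5.1 and 5.2 and Proposition 5.1

*Proof of Theorem 5.1.* The measure $\Delta_n$ has finite support, so we may take $\mathcal F$ countable. For a finite $\eta$-net $g_1,\dots,g_N$ of $\mathcal F$ in $L^2(P)$,
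$$\|\Delta_n\|_{\mathcal F}\le\max_l|\Delta_ng_l|+\|\Delta_n\|_{\mathcal F_\eta}.$$
The first term is $o_P(1)$ by Lemma S.2. For the second, Lemma S.3 and symmetrization give
$$E(\|\Delta_n\|_{\mathcal F_\eta}1_{G_K})\le2K\big(2E\|\mathbb G_s\|_{\mathcal F_\eta}+\eta\big).$$
Apply Markov's inequality. Let $n\to\infty$, then $\eta\to0$, and then $K\to\infty$. ∎

*Proof of Theorem 5.2.* We follow the usual scheme for M-estimators (van der Vaart, 1998, Theorem 5.23), with Lemmas S.2 and S.3 supplying the stochastic bounds. By continuity in $\theta$, all suprema below reduce to countable ones. Put
$$\mathbb Z_n=r_n(\hat P_n-P)=\Delta_n+\sqrt\delta\,\mathbb G_n,\qquad g_\theta=\ell_\theta-\ell_{\theta_0}.$$

*Step 1: consistency.* The law of large numbers holds in mean for integrable random elements of the separable Banach space $C(\Theta)$. For $\mathcal G=\{\ell_\theta\}$ it gives $\|\mathbb P_n-P\|_{\mathcal G}=o_P(1)$ and $R_s(\mathcal G)=o(\sqrt s)$. Since $\sqrt s\le r_n$, Lemmas S.1 and S.3 give $\|\hat P_n-\mathbb P_n\|_{\mathcal G}=o_P(1)$. The continuous function $P\ell_\theta$ has a unique minimizer on a compact set, so $\hat\theta_n^{\rm SR}\xrightarrow{p}\theta_0$.

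*Step 2: a modulus of continuity.* Fix $\eta_0,c_0>0$ such that the ball $|\theta-\theta_0|\le\eta_0$ lies in $\Theta$, the Lipschitz condition holds on it, and $Pg_\theta\ge c_0|\theta-\theta_0|^2$ on it. For $\eta\le\eta_0$ and $\tau\le1$, let
$$\mathcal G(\eta,\tau)=\{\ell_\theta-\ell_{\theta'}:\ |\theta-\theta_0|\le\eta,\ |\theta'-\theta_0|\le\eta,\ |\theta-\theta'|\le\tau\eta\}.$$
Given the data, $s^{-1/2}\sum_{i\le s}\sigma_i\ell_\theta(X_i)$ is sub-Gaussian for the metric $(\mathbb P_s\dot\ell^2)^{1/2}|\theta-\theta'|$. For $y\le1$, the ball of radius $\eta$ has $y\eta$-packing number at most $(3/y)^p$. Dudley's entropy bound (VW, Corollary 2.2.8) therefore gives, for every $s$,
$$R_s(\mathcal G(\eta,\tau))\le C\eta\,\chi(\tau),\qquad \chi(\tau)=\int_0^\tau\sqrt{\log(3/y)}\,dy .$$
By Lemma S.3 and symmetrization,
$$E\big(\|\mathbb Z_n\|_{\mathcal G(\eta,\tau)}1_{G_K}\big)\le C_K\,\eta\,\chi(\tau).\tag{S.1}$$

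*Step 3: the rate.* Write $\hat\theta=\hat\theta_n^{\rm SR}$. Suppose that $|\hat\theta-\theta_0|\le\eta_0$ and $2^{l-1}<r_n|\hat\theta-\theta_0|\le2^l$. Since $\hat P_ng_{\hat\theta}\le0$, we have $|\mathbb Z_ng_{\hat\theta}|\ge c_04^{l-1}/r_n$.

Apply (S.1) with $\eta=\min(\eta_0,2^l/r_n)$ and $\tau=1$. The intersection of this event with $G_K$ has probability at most $C_K'2^{-l}$. Summing over large $l$, and using Step 1 and Lemma S.1, shows that $\hat h=r_n(\hat\theta-\theta_0)$ is $O_P(1)$.

*Step 4: the local expansion.* Let $\varphi_{n,h}=r_ng_{\theta_0+h/r_n}$. Dominated convergence gives $\varphi_{n,h}\to h^\top\psi$ in $L^2(P)$, and Condition 3(ii) then forces $P\psi=0$. Put $U_n=r_n\mathbb P_n\psi=O_P(1)$. For fixed $h$,
$$\mathbb Z_n\varphi_{n,h}-h^\top U_n=\Delta_n\varphi_{n,h}+\sqrt\delta\,\mathbb G_n(\varphi_{n,h}-h^\top\psi)=o_P(1),$$
by Lemma S.2 and Chebyshev's inequality.

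By (S.1) with $\eta=H/r_n$ and $\tau\to0$, the left side is asymptotically equicontinuous on $|h|\le H$. The convergence is therefore uniform on bounded sets. Hence, uniformly on such sets,
$$r_n^2\hat P_ng_{\theta_0+h/r_n}=\tfrac12h^\top Vh+h^\top U_n+o_P(1).$$
Comparing $\hat h$ with $h^*=-V^{-1}U_n$ gives $(\hat h-h^*)^\top V(\hat h-h^*)\le o_P(1)$. Thus
$$\hat\theta_n^{\rm SR}-\theta_0=-V^{-1}\mathbb P_n\psi+o_P(1/r_n).$$
The same argument with $\hat P_n=\mathbb P_n$ and $\delta=1$ gives this expansion for the oracle, with remainder $o_P(n^{-1/2})$. Subtraction and the central limit theorem prove all the assertions. ∎

*Proof of Proposition 5.1.* Let $\eta_n=n^{-1/4}$. With probability tending to one, all parameter values used in (5.1) lie within $3\eta_n$ of $\theta_0$. Uniformly on this ball, (S.1) gives
$$\hat P_ng_\theta=\tfrac12(\theta-\theta_0)^\top V(\theta-\theta_0)+o(\eta_n^2)+O_P(\eta_n/\sqrt n).$$
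Taking second differences shows that $\hat V\xrightarrow{p}V$.

Next define
$$e_n(x)=\eta_n^{-1}\sup_{|\theta-\theta_0|\le3\eta_n}|g_\theta(x)-(\theta-\theta_0)^\top\psi(x)|.$$
Almost everywhere, $e_n\le6\dot\ell$ for large $n$ and $e_n\to0$. Hence $Pe_n^2\to0$. Since $|\hat\psi_a-\psi_a|\le2e_n$ with probability tending to one,
$$\mathbb P_n|\hat\psi-\psi|^2=o_P(1).\tag{S.2}$$
On $G_K$ all weights satisfy $|w_i|\le(K+2)/\delta$. So (S.2) and the Cauchy–Schwarz inequality give $\hat A-\hat P_n\psi\psi^\top=o_P(1)$. The argument of Step 1, applied to the entries of $\psi\psi^\top$, gives $\hat P_n\psi\psi^\top\xrightarrow{p}A_0$.

This proof also applies when $\hat P_n$ is an ordinary empirical distribution, which we use in Section S.5. ∎

### S.4. Proofs of Theorem 5.3 and Corollary 5.1

Divide $[0,1]^d$ into $L$ equal slabs, called cells, according to the first coordinate. For $\sigma\in\{-1,1\}^L$, let $h_\sigma(x)=\sigma_j\sin(2\pi Lx_1)$ on cell $j$. This function is continuous, is bounded by one, and integrates to zero on each cell. Also $\int h_\sigma^2=1/2$. Write $M[q]$ for the output law of $M$ when its records are i.i.d. with density $q$.

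**Lemma S.4.** *Let $M$ be $(\varepsilon,\delta)$-ADP on $n$ records, with $\varepsilon<\infty$. Let $q$ be a density that depends only on $x_1$ and lies between $3/4$ and $5/4$. For $0<a\le1/4$ and uniformly random $\sigma$,*
$$\limsup_{L\to\infty}E_\sigma\,{\rm TV}\big(M[q+ah_\sigma],M[q]\big)\le2a\sqrt{n\delta}.$$

*Proof.* Draw $\mathbf X=(X_1,\dots,X_n)$ from $q$, let $Z=M(\mathbf X)$, and take $\sigma$ independent of both. Let $J_i$ be the cell of $X_i$, and put $Y_i=\sin(2\pi LX_{i1})/q(X_i)$, so that $|Y_i|\le2$. The likelihood ratio of the data is
$$\Lambda=\prod_{i=1}^n(1+a\sigma_{J_i}Y_i).$$
Twice the expected TV distance equals $E|E(\Lambda-1\mid Z,\sigma)|$.

*Few records lie in cells singled out by the release.* Define
$$H(Z)=\big\{j:\ \Pr(j\in\{J_1,\dots,J_n\}\mid Z)>L^{-1/2}\big\},\qquad I=\{i:J_i\in H(Z)\}.$$
Using a regular conditional law, we have $|H(z)|\le n\sqrt L$ for every $z$.

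Redraw the first coordinate of $X_i$, and let $Z^{(i)}$ be the output on the new dataset. Since $q$ depends only on $x_1$, this output is independent of $J_i$. Each cell has probability at most $2/L$. Apply privacy, conditionally on the two datasets, to the event $\{z:J_i\in H(z)\}$. This gives
$$\Pr\{J_i\in H(Z)\}\le\delta+e^\varepsilon\Pr\{J_i\in H(Z^{(i)})\}\le\delta+2e^\varepsilon n/\sqrt L .$$
Thus $E|I|\le n\delta+o(1)$ as $L\to\infty$.

*Decomposition.* Let $F$ be the event that the $J_i$ are distinct, so that $\Pr(F^c)\le n^2/L$. Let $\Lambda_I$ be the product of the factors of $\Lambda$ with $i\in I$, and put $Q=(\Lambda-\Lambda_I)1_F$. Then
$$\Lambda-1=(\Lambda_I-1)1_F+Q+(\Lambda-1)1_{F^c}.$$
Each term is bounded in absolute value by $2^n$. The third therefore contributes $o(1)$.

*The first term.* Condition on $(\mathbf X,Z)$ in $F$. The factors of $\Lambda_I$ are then independent and positive, with mean one. Hence
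$$E_\sigma|\Lambda_I-1|\le\min\big\{2,\ (e^{4a^2|I|}-1)^{1/2}\big\}\le4a\sqrt{|I|}.$$
Here we used $e^y-1\le2y$ for $0\le y\le1$. By Jensen's inequality, the first term contributes at most $4a\sqrt{n\delta}+o(1)$.

*The second term.* Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $Z$, with $\sigma$ independent of $(\mathbf X,\mathbf X',Z)$. Define $Q'$ from $(\mathbf X',Z,\sigma)$. Then
$$E\{E(Q\mid Z,\sigma)^2\}=E(QQ').$$
For fixed $(\mathbf X,\mathbf X',Z)$, both $Q$ and $Q'$ are multilinear polynomials in $\sigma$. Every monomial of $Q$ contains a variable $\sigma_{J_i}$ with $J_i\notin H(Z)$. So $E_\sigma(QQ')=0$ unless one of these cells also contains a record of $\mathbf X'$.

By the definition of $H(Z)$, that event has probability at most $n/\sqrt L$. Hence $E(QQ')\le4^nn/\sqrt L\to0$, and the second term contributes $o(1)$. ∎

*Proof of Theorem 5.3.* We choose sample sizes $n_l$, amplitudes $a_l$ and functions $h_l$ recursively, starting from $n_0=1$. At stage $l$, the assumptions allow us to take $n_l>n_{l-1}$ such that $a_l=(n_l\delta_{n_l})^{-1/2}/12$ satisfies
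$$a_l\le2^{-l-2}/n_{l-1},\qquad 2^{-l-2}a_l\ge2l\rho_{n_l}.\tag{S.3}$$
For $\omega\in\{0,1\}^{\mathbb N}$, put $q_{\omega,l}=1+\sum_{j<l}\omega_ja_jh_j$. These are finitely many densities between $3/4$ and $5/4$. Choose $L$ and $h_l=h_\sigma$ such that
$$\Big|\int h_lh_j\Big|\le2^{-l-2}\quad(j<l),\qquad E_\omega{\rm TV}\big(M_{n_l}[q_{\omega,l}+a_lh_l],M_{n_l}[q_{\omega,l}]\big)\le\frac14,\tag{S.4}$$
where $\omega$ has independent uniform bits.

The first requirement holds for every $\sigma$ once $L$ is large, because each earlier $h_j$ is uniformly continuous and $h_\sigma$ integrates to zero on each cell. The second holds for some $\sigma$ once $L$ is large, because the bound in Lemma S.4 is $1/6$.

Now define the continuous functions
$$u=\sum_l2^{-l}h_l,\qquad q_\omega=1+\sum_l\omega_la_lh_l,$$
and put $\theta_\omega=\int uq_\omega$. Then $|u|\le1$, and $q_\omega$ is a density between $3/4$ and $5/4$. By (S.4),
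$$\int uh_l\ge2^{-l-1}-2^{-l-2}\sum_{j\ne l}2^{-j}\ge2^{-l-2}.$$
By (S.3), flipping $\omega_l$ therefore changes $\theta_\omega$ by at least $2l\rho_{n_l}$.

Deleting from $q_\omega$ the terms of index above $l$ changes the law of $n_l$ records by at most $(n_l/2)\sum_{j>l}a_j\le1/16$ in TV. Together with (S.4), this shows that flipping $\omega_l$ changes $M_{n_l}[q_\omega]$ by at most $1/2$ in TV, on average over $\omega$.

In any test between two laws, the error probabilities sum to at least one minus their TV distance. Hence every estimator satisfies
$$E_\omega\Pr\nolimits_{q_\omega}\big(|T_{n_l}-\theta_\omega|\ge l\rho_{n_l}\big)\ge\frac14\qquad\text{for all }l .$$
By the reverse Fatou lemma, for some fixed $\omega$ these probabilities have upper limit at least $1/4$. Under that density, $(T_n-\theta_\omega)/\rho_n$ is not tight. ∎

*Proof of Corollary 5.1.* If (a) holds, run Algorithm 1 with $\delta=\min\{1/2,1-f(0)\}$, releasing nothing while $n\delta<8$. Proposition 2.1(i) and Theorems 3.1 and 5.2 give (b).

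Statement (b), applied to squared error after rescaling $u$, gives (c).

If $f(0)=1$, Proposition 2.1(ii) shows that an $f$-ADP mechanism is $(\varepsilon_n,n^{-1/2})$-ADP for some finite $\varepsilon_n$. Theorem 5.3 with $\rho_n=n^{-1/2}$ then rules out (c). ∎

### S.5. Proofs for Section 6

*Proof of Theorem 6.1.* (i) Fix two inputs $x$ and $x'$. Since $W$ has a density, under either input $\xi=1\{\tilde X^{(1)}\in\{x,x'\}\}$ almost surely. In this testing problem, the flagged and unflagged outputs are thus functions of one another.

(ii) Given the flags, the exact records are i.i.d. from $P$, and their number is $n\delta\{1+o_P(1)\}$. The oracle expansion in Section S.3 gives
$$\hat\theta_n^{\rm EX}-\theta_0=-V^{-1}\frac1n\sum_{i\le n}b(O_i)+o_P(n^{-1/2}).\tag{S.5}$$
The proof of Proposition 5.1, including (S.2), gives
$$\hat V\xrightarrow{p}V,\qquad \frac1{n_0}\sum_{i\le n_0}|\hat b_i-b(O_i)|^2=o_P(1).$$

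We claim that $\|\hat B^\top c-\Pi b\|_2=o_P(1)$, where the norm integrates over a fresh observation. It suffices to treat one coordinate of $b$. Write $\hat\beta$ for the corresponding column of $\hat B$, and put $C=Ecc^\top$. The claim follows from three comparisons.

First, let $\beta_J=(C+I/J)^{-1}E(cb)$, the minimizer of $\|b-\beta^\top c\|_2^2+|\beta|^2/J$. The $g_j$ span a dense subspace of $L^2(\nu)$ by uniqueness of Fourier transforms. Moreover, $\|c_g\|_2^2\le\nu g^2/\{\delta(1-\delta)\}$. So the $c_{g_j}$ span a dense subspace of the range of $\Pi$. Comparison with fixed finite linear combinations gives $\|b-\beta_J^\top c\|_2\to\|b-\Pi b\|_2$. By Pythagoras' theorem, $\beta_J^\top c\to\Pi b$ in $L^2$.

Second, let $\tilde\beta$ be defined like $\hat\beta$, with $b(O_i)$ in place of $\hat b_i$. The entries of $c$ are uniformly bounded and $Eb^2<\infty$. Hence $\|\hat C-C\|=O_P(J/\sqrt{n_0})$, and the pilot mean of $cb$ has error $O_P(\sqrt{J/n_0})$. Both regularized inverses have norm at most $J$. It follows that
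$$\|(\tilde\beta-\beta_J)^\top c\|_2=O_P(J^4/\sqrt{n_0})=o_P(1).$$

Third, put $y=\hat\beta-\tilde\beta$. The normal equations and the Cauchy–Schwarz inequality give
$$y^\top(\hat C+I/J)y\le\frac1{n_0}\sum_{i\le n_0}\{\hat b_i-b(O_i)\}^2=o_P(1).$$
With probability tending to one, $C\preceq\hat C+I/J$. So $\|y^\top c\|_2=o_P(1)$, and the claim is proved.

Given the pilot sample, the variables $(\hat B^\top c-\Pi b)(O_i)$, $i>n_0$, are i.i.d. and centred, with variance $o_P(1)$. Since $n_0=o(n)$, (S.5) yields
$$\hat\theta_n^{\rm LOC}-\theta_0=-V^{-1}\frac1n\sum_{i\le n}(b-\Pi b)(O_i)+o_P(n^{-1/2}).$$
This proves asymptotic normality. The projection property gives $A^*\preceq Ebb^\top=A_0/\delta$. Since $E(b-\Pi b\mid X)=\psi(X)$, Le Cam's third lemma also shows that, for squared error, the estimator is regular in the sense of Section 6.2.

(iii) Let $\Psi=\delta^{-1}\psi(\tilde X^{(1)})+(1-\delta^{-1})\psi(\tilde X^{(2)})$ be the DRCL score, and write $g(\tilde X^{(1)})=E(\Psi\mid\tilde X^{(1)})$. Then $g\in L^2(\nu)$, because the law of $\tilde X^{(1)}$ is at least $(1-\delta)\nu$. We have
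$$E(\Psi\mid X)=\big[\delta^{-1}\{\delta\psi+(1-\delta)\mathcal L\psi\}+(1-\delta^{-1})\mathcal L\psi\big](X)=\psi(X).$$
The second noise $W'$ is independent of $(X,\tilde X^{(1)})$. So $\delta g+(1-\delta)\mathcal Lg=\psi$ holds $P$-almost everywhere. Checking the cases $\xi=0$ and $\xi=1$ gives
$$g(\tilde X^{(1)})=b+(1-\delta)c_g .$$
The projection property now implies $E\,g(\tilde X^{(1)})g(\tilde X^{(1)})^\top\succeq A^*$. Finally,
$$A(\delta,\lambda)=E\,g(\tilde X^{(1)})g(\tilde X^{(1)})^\top+(\delta^{-1}-1)^2E\,{\rm Cov}\{\psi(\tilde X^{(2)})\mid\tilde X^{(1)}\}.$$
Strictness follows because $W'$ has a positive density on $\mathbb R^d$. ∎

*Proof of Theorem 6.2.* We average the information over orthogonal directions, as in Acharya, Canonne and Tyagi (2020) and Barnes, Chen and Özgür (2020).

By Proposition 2.1(ii), all kernels are $(\varepsilon,\delta+\eta/2)$-ADP for one finite $\varepsilon$. Choose $L$ with $e^\varepsilon/\sqrt{2L}\le\eta/2$. Let $u_1,\dots,u_{2L}$ be the sines and cosines in the statement with frequencies $1,\dots,L$. They are orthonormal, and $\sum_lu_l^2\equiv2L$.

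Work under the uniform distribution, and put $g_{il}(Z_{\le i})=E\{u_l(X_i)\mid Z_{\le i}\}$, using a regular conditional law. Then $\sum_lg_{il}^2\le2L$ everywhere. So the function
$$F_i(x,z)=\frac1{2L}\sum_lu_l(x)g_{il}(z)$$
satisfies $|F_i|\le1$.

Let $Z_i'$ be the $i$th output after the first coordinate of $X_i$ is redrawn. The original first coordinate is independent of $(Z_{<i},Z_i')$. Orthonormality therefore gives $EF_i(X_i,Z_{<i},Z_i')^2\le1/(2L)$. Integrating the privacy inequality over the level sets of the positive part $F_i^+$, we obtain
$$\frac1{2L}\sum_lEg_{il}^2=EF_i(X_i,Z_{\le i})\le e^\varepsilon EF_i^+(X_i,Z_{<i},Z_i')+\delta+\frac\eta2\le\delta+\eta .$$
Average over $i$. By the pigeonhole principle, one fixed $l$ satisfies $n^{-1}\sum_iEg_{il}^2\le\delta+\eta$ for infinitely many $n$. Take $u=u_l$.

Under the density $1+u/\sqrt n$, the likelihood ratio of the outputs is $\prod_i(1+g_{il}/\sqrt n)$. The $g_{il}$ are centred and bounded by $\sqrt2$. Along the chosen sample sizes, the Kullback–Leibler divergence of the null output law from the perturbed one is thus
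$$-\sum_iE\log(1+g_{il}/\sqrt n)\le\frac{\delta+\eta}2+O(n^{-1/2}).$$
For a regular estimator, $\sqrt n\,T_n$ has limits $N(0,v)$ and $N(1,v)$ under these two laws. The divergence between the limits is $1/(2v)$. Data processing and lower semicontinuity of the divergence give $1/v\le\delta+\eta$. ∎

*Proof of (6.1).* Let $u(x)=\sqrt2\cos(2\pi lx_1)$. With probability tending to one, the DRCL estimator is the sample mean of $\delta^{-1}u(\tilde X^{(1)})+(1-\delta^{-1})u(\tilde X^{(2)})$.

Modulo one, the first coordinates of both noisy records are uniform. Both values of $u$ thus have mean zero and variance one. Their covariance is $E\cos(2\pi lW')=(1+\delta\mu)^{-1}$, where $W'$ here denotes the first coordinate of the second noise. The variance is therefore
$$\delta^{-2}+(\delta^{-1}-1)^2-\frac{2\delta^{-1}(\delta^{-1}-1)}{1+\delta\mu},$$
which equals (6.1). ∎

## References

- Acharya, J., Canonne, C. L. and Tyagi, H. (2020). Inference under information constraints I. *IEEE Trans. Inform. Theory* 66.
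- Avella-Medina, M., Bradshaw, C. and Loh, P.-L. (2023). Differentially private inference via noisy optimization. *Ann. Statist.* 51.
- Balog, M., Tolstikhin, I. and Schölkopf, B. (2018). Differentially private database release via kernel mean embeddings. *ICML*.
- Barber, R. F. and Duchi, J. C. (2014). Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.
- Barnes, L. P., Chen, W.-N. and Özgür, A. (2020). Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory* 1.
- Bassily, R., Cheu, A., Moran, S., Nikolov, A., Ullman, J. and Wu, Z. S. (2020). Private query release assisted by public data. *ICML*.
- Breslow, N. E. and Wellner, J. A. (2007). Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression. *Scand. J. Statist.* 34.
- Coretti, S., Dodis, Y., Guo, S. and Steinberger, J. (2018). Random oracles and non-uniformity. *EUROCRYPT*.
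- De, A. (2012). Lower bounds in differential privacy. *TCC*.
- Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *PODS*.
- Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.
- Dufraiche, J., Mangold, P., Perrot, M. and Tommasi, M. (2026). Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Fitzsimons, J. (2026). Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- Gerber, M., Chopin, N. and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.* 47.
- He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. B* 78.
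- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Ji, Z. and Elkan, C. (2013). Differential privacy based on importance weighting. *Mach. Learn.* 93.
- Kormos, M. and van der Vaart, A. (2026). Private rate-double-robust inference. arXiv:2606.20427.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lei, J. (2011). Differentially private M-estimators. *NeurIPS*.
- Lu, Q., Chen, S. X. and Qiu, Y. (2025). Versatile differentially private learning for general loss functions. arXiv:2501.15127. Numbering follows the January 2025 version.
- Randrianarisoa, T., Steinberger, L. and Szabó, B. (2025). Towards multi-purpose locally differentially-private synthetic data release via spline wavelet plug-in estimation. arXiv:2508.13969.
- Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.
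- Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.
- Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.
- Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions. *Ann. Math. Statist.* 18.
- Unruh, D. (2007). Random oracles and auxiliary input. *CRYPTO*.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, D., Wang, H. and Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.
- Zheng, Y., Ou, Y., Lex, A. and Phillips, J. M. (2017). Visualization of big spatial data using coresets for kernel density estimates. arXiv:1709.04453.
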